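\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\setB}{\mathcal{B}}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\dx}{\varDelta x}
\newcommand{\dy}{\varDelta y}
\newcommand{\dz}{\varDelta z}
\newcommand{\PQP}{\ensuremath{(\mathrm{PQP}_{q,r})}}
\newcommand{\DQP}{\ensuremath{(\mathrm{DQP}_{q,r})}}
\algrenewcommand{\algorithmiccomment}[1]{\hfill[#1]}

\title{A SHORT CONVERGENCE PROOF FOR PRIMAL AND DUAL ACTIVE-SET METHODS
       IN CONVEX QUADRATIC PROGRAMMING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A short, self-contained proof is given of the convergence theorems of
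Forsgren, Gill and Wong for their primal and dual active-set methods for
convex quadratic programming. The theorems assert that the KKT matrices
remain nonsingular and that, under nondegeneracy, the methods terminate,
even if the initial point violates complementarity. In the first part of the
paper, every change of basis made by either method is shown to be a case of
one exchange rule, which follows from a single inner product. In the second
part, termination is proved by measuring the progress of the primal method
with the \emph{dual} objective, and that of the dual method with the
\emph{primal} objective. These functions are monotone throughout the run,
which removes the auxiliary quadratic programs and the outer induction of
the original proof.

\medskip\noindent
\textbf{Key words.} convex quadratic programming, active-set methods,
finite termination, second-order consistent basis
\end{abstract}

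\section{Introduction}

This paper concerns two active-set methods for the pair of convex quadratic
programs
\[
\begin{array}{lll}
 \PQP & \text{minimize}
      & f_P(x,y)=\frac12x^THx+\frac12y^TMy+c^Tx+r^Tx\\[3pt]
      & \text{subject to} & Ax+My=b,\quad x\ge -q,\\[8pt]
 \DQP & \text{maximize}
      & f_D(x,y,z)=-\frac12x^THx-\frac12y^TMy+b^Ty-q^Tz\\[3pt]
      & \text{subject to} & -Hx+A^Ty+z=c,\quad z\ge -r.
\end{array}
\]
The variables are $x,z\in\mathbb{R}^n$ and $y\in\mathbb{R}^m$. The matrices
$H$ and $M$ are symmetric positive semidefinite, and $q$ and $r$ are fixed
shifts of the bounds.

The methods are due to Forsgren, Gill and Wong, whose main results
\cite[Theorems~5.1 and~5.2]{FGW} state that every basis generated has a
nonsingular KKT matrix, and that termination is finite on nondegenerate
problems. The initial point need not satisfy complementarity. This is what
allows one method to start where the other has stopped, after a shift has
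been removed. It also means that the primal method can increase $f_P$ and
return to an earlier basis. The proof in \cite{FGW} therefore constructs
an auxiliary shift that restores complementarity, proves termination for
the auxiliary problem, and repeats the argument whenever the auxiliary
shift changes. Nonsingularity is obtained from a case analysis of the KKT
matrices, four results on ranks and null spaces, and two applications of a
theorem of the alternative to bordered systems
\cite[Propositions~2.3, 2.4 and A.1--A.6]{FGW}.

In Section~\ref{sec-background}, this linear algebra is replaced by one
exchange rule. In Section~\ref{sec-primal}, the primal theorem is proved by
observing that the primal method never increases the dual objective $f_D$,
whether or not complementarity holds. Section~\ref{sec-dual} treats the
dual method in the same way, and Section~\ref{sec-example} gives an example
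in which the choice of objective matters. No result from the literature is
assumed.

Methods of this type have a long history. The primal method descends from
the quadratic simplex method of Dantzig~\cite{Dan} and van de Panne and
Whinston~\cite{PW}, and from the methods of Fletcher~\cite{Fle} and Gill
and Wong~\cite{GW}; see Best~\cite{Bes} for the equivalence of several such
methods. Van de Panne and Whinston~\cite{PW} simplified the convergence
proof for the quadratic simplex method by means of symmetric tableaux. Dual
methods were given by Goldfarb and Idnani~\cite{GI} for strictly convex
problems and by Boland~\cite{Bol} for convex problems. The only earlier
proof known to the author that covers the relaxed initial conditions is the
one in \cite{FGW}.

Several ingredients used here are known. Proposition~\ref{prop-flat} is a
standard consequence of semidefiniteness; compare
\cite[Propositions~2.2 and~A.1]{FGW}. It plays the part that the treatment
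of a zero diagonal element plays in the principal pivoting method of Cottle
and Dantzig~\cite{CD}. Goldfarb and Idnani~\cite{GI} monitor the primal
objective in their dual method (see also Schmelzer and
Stoll~\cite[Proposition~4.3]{SS}), and the increments of both objectives
are computed in \cite[Proposition~A.7]{FGW}. In those settings
complementarity holds at the start of each iteration, where the two
objectives consequently agree up to a constant. The point made here is that
when complementarity is dropped, one of the two remains monotone, and that
this one suffices for the whole theorem.

\paragraph{Notation and terminology.}
The bound residuals are written as $u=x+q$ and $v=z+r$. The subscripts $B$
and $N$ select the components, rows or columns indexed by the sets $\setB$
and $\setN$. A superscript $+$ marks a value after a step. A minimum over
the empty set is $+\infty$. Results of \cite{FGW} are cited by their
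numbers in the arXiv version.

\section{Background}\label{sec-background}

\subsection{Optimality conditions}

A triple $(x,y,z)$ is called a \emph{point} if it satisfies the two
equations on the left below, and a triple $d=(\dx,\dy,\dz)$ is called a
\emph{direction} if it satisfies the two on the right:
\begin{subequations}\label{eqn-lin}
\begin{align}
 Hx+c-A^Ty&=z, & H\dx-A^T\dy&=\dz, \label{eqn-lin-dual}\\
 Ax+My&=b,     & A\dx+M\dy&=0.     \label{eqn-lin-primal}
\end{align}
\end{subequations}
At a point, the derivatives of the objectives along a direction are
\begin{subequations}\label{eqn-der}
\begin{align}
 \nabla f_D^Td&=-x^TH\dx+(Ax)^T\dy-q^T\dz=-u^T\dz, \label{eqn-der-dual}\\
 \nabla f_P^T(\dx,\dy)&=(A^Ty+v)^T\dx+y^TM\dy=v^T\dx. \label{eqn-der-primal}
\end{align}
\end{subequations}
The first identity requires only that $d$ satisfy \eqref{eqn-lin-dual}, and
the second only that $d$ satisfy \eqref{eqn-lin-primal}. It follows that a
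point solves both \PQP{} and \DQP{} if
\begin{equation}\label{eqn-opt}
 u\ge0,\qquad v\ge0,\qquad u^Tv=0.
\end{equation}
Indeed, by convexity, a move to any primal-feasible $(\hat x,\hat y)$
changes $f_P$ by at least $v^T(\hat x-x)=v^T(\hat x+q)\ge0$. By concavity,
a move to any dual-feasible $(\hat x,\hat y,\hat z)$ changes $f_D$ by at
most $-u^T(\hat z-z)=-u^T(\hat z+r)\le0$.

\subsection{The KKT equations}

Let $\setB$ and $\setN$ partition $\{1,\dots,n\}$. The equations for a
direction consist of a formula for $\dz_N$ together with the system
\[
 K_B\begin{pmatrix}\dx_B\\-\dy\end{pmatrix}
 =\begin{pmatrix}\dz_B-H_{BN}\dx_N\\-A_N\dx_N\end{pmatrix},
 \qquad\text{where}\quad
 K_B=\begin{pmatrix}H_{BB}&A_B^T\\A_B&-M\end{pmatrix}.
\]
The set $\setB$ is a \emph{second-order consistent basis}, or simply
\emph{consistent}, if $K_B$ is nonsingular. The next result restates this
definition.

\begin{proposition}\label{prop-basis}
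The set $\setB$ is consistent if and only if zero is the only direction
with $\dx_N=0$ and $\dz_B=0$. In that case, each choice of $\dx_N$ and
$\dz_B$ gives exactly one direction, and a point is determined by $u_N$ and
$v_B$. \qed
\end{proposition}

\subsection{The exchange rule}

A direction is called \emph{flat} if $\dx^T\dz=0$.

\begin{proposition}\label{prop-flat}
Every direction $d$ satisfies $\dx^T\dz\ge0$. If $d$ is flat, then
\begin{enumerate}
\item[\rm(a)] $(\dx,0,0)$ and $(0,\dy,\dz)$ are directions;
\item[\rm(b)] $\dx^Tz=\dx^Tc$ whenever $Hx+c-A^Ty=z$, and
              $\dz^Tx=-\dy^Tb$ whenever $Ax+My=b$;
\item[\rm(c)] $\dx^T\dz'=\dz^T\dx'=0$ for every direction $d'$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eqn-lin}, $\dx^T\dz=\dx^TH\dx+\dy^TM\dy\ge0$. Equality forces
$H\dx=0$ and $M\dy=0$, and hence $A\dx=0$ and $\dz=-A^T\dy$. Parts (a) and
(b) follow by substitution, and (c) is (b) with $b=0$ and $c=0$.
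\end{proof}

During an iteration, both methods hold one index $l$ apart, so that
$\setB$, $\{l\}$ and $\setN$ partition $\{1,\dots,n\}$. They move along
directions such that
\begin{equation}\label{eqn-line}
 \dx_N=0,\qquad \dz_B=0.
\end{equation}
Any such direction satisfies
\begin{equation}\label{eqn-sign}
 \dx_l\dz_l=\dx^T\dz\ge0.
\end{equation}
The following rule covers every change of basis in both methods. The case
$k=l$ is allowed.

\begin{proposition}\label{prop-exchange}
Assume that $\setB$ or $\setB\cup\{l\}$ is consistent, and let $d$ be a
direction satisfying \eqref{eqn-line}.
\begin{enumerate}
\item[\rm(a)] If $\dx_k\ne0$, then $(\setB\cup\{l\})\setminus\{k\}$ is
              consistent.
\item[\rm(b)] If $\dz_k\ne0$, then $\setB\cup\{k\}$ is consistent.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop-basis}, the directions satisfying \eqref{eqn-line}
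form a line, parametrized by $\dx_l$ or by $\dz_l$. Let $\setS$ be the set
claimed to be consistent, and let $d'$ be a direction with $\dz'$ zero on
$\setS$ and $\dx'$ zero off $\setS$. It must be shown that $d'=0$. As $d'$
is flat, Proposition~\ref{prop-flat}(c) gives
\[
 0=\dx^T\dz'=\dx_k\dz'_k\ \text{ in case (a)},\qquad
 0=\dz^T\dx'=\dz_k\dx'_k\ \text{ in case (b)}.
\]
In both cases, therefore, $\dx'_k=\dz'_k=0$. Hence $d'$ satisfies
\eqref{eqn-line} and is a multiple of $d$. The multiple is zero because
$(\dx_k,\dz_k)\ne(0,0)$.
\end{proof}

\section{The Primal Active-Set Method}\label{sec-primal}

The primal method starts from a point and a consistent basis such that
\begin{equation}\label{eqn-primal-inv}
 u\ge0,\qquad u_N=0,\qquad v_B\le0.
\end{equation}
Algorithm~\ref{alg-primal} is the method of \cite[Section~5.4]{FGW}, with
its two subroutines merged. A pass through the outer loop is an
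\emph{iteration}, and a pass through the inner loop is a
\emph{subiteration}. If $l$ is taken from $\setN$, the first subiteration
is a \emph{base} subiteration. All others are \emph{intermediate}. Any
eligible $l$ and any minimizing $k$ may be chosen.

\begin{algorithm}[ht]
\caption{The primal method of Forsgren, Gill and Wong.}\label{alg-primal}
\begin{algorithmic}[0]
\While{there is an $l$ with $v_l<0$}
  \State Remove $l$ from whichever of $\setB$ and $\setN$ contains it;
  \While{$v_l<0$}
    \State Find the direction $d$ satisfying \eqref{eqn-line} with
           $\dx_l=1$ (base) or $\dz_l=1$ (intermediate);
    \State $\alpha_*\gets -v_l/\dz_l$;
           \Comment{$+\infty$ if $\dz_l=0$}
    \State $\alpha_{\max}\gets\min\{u_i/(-\dx_i):\dx_i<0\}$,
           with $k$ a minimizing index;
    \State $\alpha\gets\min(\alpha_*,\alpha_{\max})$;
    \State \textbf{if} $\alpha=+\infty$ \textbf{then stop};
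           \Comment{\DQP{} is infeasible}
    \State $(x,y,z)\gets(x,y,z)+\alpha d$;
    \State \textbf{if} $v_l<0$ \textbf{then} move $k$ from $\setB$ to $\setN$;
  \EndWhile
  \State Add $l$ to $\setB$;
\EndWhile
\end{algorithmic}
\end{algorithm}

As in \cite{FGW}, \PQP{} is said to be \emph{nondegenerate} if every
completed iteration with a base subiteration contains a step with
$\alpha\dx\ne0$.

\begin{theorem}\label{thm-primal}
Let Algorithm~\ref{alg-primal} start from a point and a second-order
consistent basis satisfying \eqref{eqn-primal-inv}. Then the algorithm is
well defined and generates a sequence of second-order consistent bases. If
\PQP{} is nondegenerate, then within $3^n+n$ iterations the algorithm
either solves \PQP{} or correctly declares \DQP{} infeasible.
\end{theorem}

\begin{proof}
\emph{The bases.} Assume that a subiteration starts with
\eqref{eqn-primal-inv} in force and with $\setB$ (base) or $\setB\cup\{l\}$
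(intermediate) consistent, as the first one does. Then $d$ exists and is
unique by Proposition~\ref{prop-basis}. One of $\dx_l$ and $\dz_l$ equals
one, so both are nonnegative by \eqref{eqn-sign}. A finite step thus has
$\alpha\ge0$, keeps $u\ge0$, and leaves $u_N$ and $v_B$ unchanged.

If $\alpha<\alpha_*$, then $\dx_k<0$, so that $k\in\setB$, and $u_k^+=0$.
Once $k$ is moved to $\setN$, the set $\setB\cup\{l\}$ is consistent by
Proposition~\ref{prop-exchange}(a). As $\setB$ shrinks, this case occurs
only finitely often in an iteration. If $\alpha=\alpha_*<+\infty$, then
$\dz_l>0$ and $v_l^+=0$. The iteration ends with the basis
$\setB\cup\{l\}$, which is consistent by
Proposition~\ref{prop-exchange}(b) with $k=l$. In both cases
\eqref{eqn-primal-inv} is preserved, and the assumption holds for the next
subiteration.

\smallskip
\emph{The exits.} If the outer loop ends, then $v\ge0$, and
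\eqref{eqn-primal-inv} gives \eqref{eqn-opt}. If $\alpha=+\infty$, then
$\dz_l=0$, $\dx_l=1$ and $\dx\ge0$, and $d$ is flat by \eqref{eqn-sign}.
By Proposition~\ref{prop-flat}(b), a dual-feasible $(\hat x,\hat y,\hat z)$
would give the contradiction
\[
 0\le\dx^T(\hat z+r)=\dx^Tv=\dx_B^Tv_B+v_l<0.
\]

\emph{Termination.} Throughout a step, $u_N=0$ and $\dz_B=0$, so the
derivative \eqref{eqn-der-dual} equals $-u_l\dz_l$. Integration over the
step gives
\begin{equation}\label{eqn-descent}
 f_D^+-f_D=-\tfrac12(u_l+u_l^+)(v_l^+-v_l)\le0.
\end{equation}
Consider a completed iteration with a base subiteration. One of its steps
has $\alpha\dx\ne0$, and this step has $\dx_l>0$. Otherwise it would be
intermediate with $d$ flat, and the nonzero direction $(\dx,0,0)$ of
Proposition~\ref{prop-flat}(a) would contradict the consistency of
$\setB\cup\{l\}$. As $u_l$ does not decrease during the iteration, the last
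step has $u_l^+>0$, as well as $v_l^+=0>v_l$. For that step
\eqref{eqn-descent} is strict. Hence no two iterations with a base
subiteration start at the same point.

Finally, $v_i$ is constant while $i\in\setB$, and is zero whenever $i$ is
added to $\setB$. At the start of an iteration, each index $i$ is therefore
in $\setN$ with $u_i=0$, in $\setB$ with $v_i=0$, or in $\setB$ with $v_i$
at its initial value. By Proposition~\ref{prop-basis} these alternatives
determine the point, so at most $3^n$ iterations have a base subiteration.
Any other iteration selects an $l\in\setB$ with $v_l<0$, which for the same
reason happens at most once for each index.
\end{proof}

\section{The Dual Active-Set Method}\label{sec-dual}

The dual method of \cite[Section~5.5]{FGW} starts from a point and a
consistent basis such that
\begin{equation}\label{eqn-dual-inv}
 v\ge0,\qquad v_B=0,\qquad u_N\le0.
\end{equation}
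It is Algorithm~\ref{alg-primal} with $(u,\dx,\setB)$ and $(v,\dz,\setN)$
interchanged. Thus an iteration selects an $l$ with $u_l<0$, and has a base
subiteration if $l$ is taken from $\setB$. The direction satisfies
\eqref{eqn-line} with $\dz_l=1$ (base) or $\dx_l=1$ (intermediate). The
step $\alpha$ is the smaller of $\alpha_*=-u_l/\dx_l$ and
$\alpha_{\max}=\min\{v_i/(-\dz_i):\dz_i<0\}$, and \PQP{} is declared
infeasible if both are infinite. If $u_l<0$ after the step, a minimizing
index $k$ moves from $\setN$ to $\setB$. Otherwise, $l$ is added to $\setN$
and the iteration ends.

Problem \DQP{} is said to be \emph{nondegenerate} if every completed
iteration with a base subiteration contains a step with
$\alpha(\dy,\dz)\ne0$. In \cite{FGW} this assumption is phrased in terms of
linear independence of the active constraint gradients, which implies the
present form by Proposition~\ref{prop-licq} of the Appendix.

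\begin{theorem}\label{thm-dual}
Let the dual method start from a point and a second-order consistent basis
satisfying \eqref{eqn-dual-inv}. Then the method is well defined and
generates a sequence of second-order consistent bases. If \DQP{} is
nondegenerate, then within $3^n+n$ iterations the method either solves
\DQP{} or correctly declares \PQP{} infeasible.
\end{theorem}

\begin{proof}
\emph{The bases.} Each subiteration starts with \eqref{eqn-dual-inv} in
force and with $\setB\cup\{l\}$ (base) or $\setB$ (intermediate)
consistent. Indeed, as before, $d$ is then well defined with
$\dx_l,\dz_l\ge0$, and a finite step keeps $v\ge0$ and leaves $u_N$ and
$v_B$ unchanged. If $\alpha<\alpha_*$, then $k\in\setN$, $v_k^+=0$, and
$\setB\cup\{k\}$ is consistent by Proposition~\ref{prop-exchange}(b). This
case shrinks $\setN$. If $\alpha=\alpha_*<+\infty$, then $\dx_l>0$,
$u_l^+=0$, and $\setB$ is consistent by
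Proposition~\ref{prop-exchange}(a) with $k=l$.

\smallskip
\emph{The exits.} If $u\ge0$, then \eqref{eqn-dual-inv} gives
\eqref{eqn-opt}. If $\alpha=+\infty$, then $\dx_l=0$, $\dz_l=1$, $\dz\ge0$
and $d$ is flat. By Proposition~\ref{prop-flat}(b), a primal-feasible
$(\hat x,\hat y)$ would give
$0\le\dz^T(\hat x+q)=\dz^Tu=\dz_N^Tu_N+u_l<0$.

\smallskip
\emph{Termination.} As $v_B=0$ and $\dx_N=0$, integration of
\eqref{eqn-der-primal} gives
\[
 f_P^+-f_P=\tfrac12(v_l+v_l^+)(u_l^+-u_l)\ge0.
\]
A step with $\dz_l=0$ is intermediate with $d$ flat, so the direction
$(0,\dy,\dz)$ vanishes by the consistency of $\setB$. Under nondegeneracy,
a completed iteration with a base subiteration therefore makes $v_l$
positive, and its last step strictly increases $f_P$. Moreover, $u_i$ is
constant while $i\in\setN$, and is zero whenever $i$ is added to $\setN$.
As before, this leaves at most $3^n$ iterations with a base subiteration
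and at most $n$ without one.
\end{proof}

\section{A Numerical Example}\label{sec-example}

Let $H=0$, $M=0$, $A=(1\ \ 1)$, $b=1$, $c=(0,1)$ and $q=r=0$. The table
shows a nondegenerate run of Algorithm~\ref{alg-primal}, in which the
selected indices are $l=2$ and then $l=1$.
\[
\begin{array}{c|cccc|cc}
 \text{iteration} & \setB & x & y & z & f_P & f_D\\ \hline
 0 & \{1\} & (1,0) & 2 & (-2,-1) & 0 & 2\\
 1 & \{2\} & (0,1) & 1 & (-1,0)  & 1 & 1\\
 2 & \{1\} & (1,0) & 0 & (0,1)   & 0 & 0
\end{array}
\]
The primal objective increases, and both the basis and $x$ recur, so the
usual termination argument does not apply to the problem as given. The dual
objective decreases at each iteration, in agreement with
\eqref{eqn-descent}.

\section{Summary and Conclusions}

The two convergence theorems of Forsgren, Gill and Wong have been proved
for semidefinite $H$ and $M$, arbitrary shifts, and the relaxed initial
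conditions. Nonsingularity follows from one exchange rule. Termination
follows because the rate of change of $f_D$ in the primal method does not
involve $v_B$, and that of $f_P$ in the dual method does not involve $u_N$.
These are exactly the quantities that the relaxed conditions allow to be
nonzero, so no auxiliary problem is needed.

\appendix
\section{Appendix}

The following result confirms that Theorems~\ref{thm-primal}
and~\ref{thm-dual} also cover the linear-independence form of nondegeneracy
mentioned in \cite{FGW}.

\begin{proposition}\label{prop-licq}
If the equality constraints and active bounds of \PQP{} have linearly
independent gradients at every iterate of the primal method, then \PQP{} is
nondegenerate. The same holds for \DQP{} and the dual method.
\end{proposition}

\begin{proof}
Suppose that a completed iteration with a base subiteration violates
nondegeneracy, and consider its last step, for which $\alpha=\alpha_*>0$.

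In the primal method, this step has $\dx=0$ and $\dz_l>0$, so
\eqref{eqn-lin} gives $(A\ \ M)^T\dy+(\dz,0)=0$. The nonzero vector $\dz$
is supported on $\setN\cup\{l\}$. These bounds are active, because $l$ was
taken from $\setN$ and $x$ has not moved. The gradients are therefore
dependent.

In the dual method, the step has $(\dy,\dz)=0$ and $\dx_l>0$, so
\eqref{eqn-lin} gives $(-H\ \ A^T\ \ I)^T\dx=(0,0,\dx)$. The nonzero vector
$\dx$ is supported on $\setB\cup\{l\}$. These bounds are active, because
$l$ was taken from $\setB$ and $z$ has not moved. The gradients are again
dependent.
\end{proof}

\end{document}
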